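# Active Distillation from Rounded Soft Labels: Polynomially Many Queries and Bits Copy a Deep Network on Any Private Dataset

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how many of its own records an institution must upload to a black-box model in order to learn the model's predictions on all the others. We consider fully connected tanh or sigmoid networks whose depth and widths are hidden, whose weights carry a small random perturbation, and whose output probabilities are rounded. For a network with at most $p$ parameters, we show that $\mathrm{poly}(p)$ records suffice on every dataset. They are selected by linear algebra in a single batch. Their number does not depend on the size of the dataset, the target accuracy or the confidence. If the answers carry $\log(1/\epsilon)$ bits plus a polynomial overhead, then the smallest network that fits them is $\epsilon$-accurate on every record. Polynomial overhead is necessary: with too few bits, every algorithm needs exponentially many queries. The proof rests on a new quantitative fact about low-rank matrices, which allows hidden layers to be identified one at a time with only an additive loss of bits per layer.

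## KEYWORDS

model distillation, active learning, finite precision, smoothed analysis

## 1 INTRODUCTION

A hospital that subscribes to a remote predictive model pays for every uploaded record, both in fees and in exposure of its patients. The AID framework [1] proposes to upload a few well-chosen records, collect the predicted probabilities, and fit a local surrogate that serves all remaining patients. It rests on the belief that soft labels and active selection together make a small budget sufficient.

For deep networks, existing theory leaves this belief open, for three reasons.

(1) **Assumed Access to Informative Records:** The analysis in [1] assumes a sampler for the region where the surrogate is wrong, and assumes that this region only shrinks. Finding that region is the main difficulty.

(2) **Freedom to Place the Queries:** Finite-sample identification theorems [10, 12, 15] need generic inputs, and extraction attacks [3, 17] synthesize their inputs. Real records are fixed, discrete and often degenerate.

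(3) **Unbounded Precision:** The identification theorems assume exact real answers or give a stability constant through compactness. They do not say how many digits the server must return. The known worst-case results for quantized answers are negative [11].

This paper removes all three restrictions for deep tanh and sigmoid networks.

(1) **A Budget Set by the Model Alone.** On any dataset with $m$ features, a greedy rule selects $O(p^7m^2)$ records. It needs only an upper bound $p$ on the number of parameters (Section 3.2.1).

(2) **Polynomial Precision at Every Depth.** Outside a small set of weights, error $\eta$ on the selected records implies error $2^{\mathrm{poly}}\eta$ on every record. The architecture need not be known (Theorems 1 and 2).

(3) **Necessity of Soft Feedback.** Below a polynomial number of bits, exponentially many queries are needed, even for perturbed networks with two hidden units (Theorem 3).

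These results bound the information exchanged with the server. Selection takes polynomial time, but we do not give a polynomial-time fitting algorithm. The exponents are large and have not been optimized.

## 2 RELATED WORKS

**Distillation and active learning.** Phuong and Lampert [14] explain the benefit of soft labels for linear teachers. Boix-Adserà [2] studies distillation when the teacher's weights are available. With hard labels, active learning can require the whole pool even for halfspaces in the plane [6].

**Network identification.** Fefferman [7] and Vlačić and Bölcskei [18] recover tanh networks from their entire input-output map. Sontag [15] shows that $2p+1$ generic exact experiments identify an analytic model. The closest work is by Grohs and Trödler. In [12] they prove Lipschitz stability for tanh networks of known architecture from $2p+1$ generic inputs, with an unquantified constant. In [11] they prove worst-case lower bounds for quantized answers. We use more samples than [12], but we allow arbitrary datasets and bound the constant. We avoid worst-case lower bounds by perturbing the weights, as in smoothed analysis [16].

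**Proof techniques.** Two generic explanations of the same data share a tangent space. This idea comes from rigidity theory [5] and tensor identifiability [4]. We make it quantitative with a near-critical value estimate in the style of Yomdin [20] and with Khovanskii's bound [13]. Lemma 1 uses an interpolation step like that of Welch and Berlekamp [19], and is similar in spirit to rank condensers [8].

## 3 METHOD

### 3.1 Definitions and Notations

**Definition 1 (Local Pool).** A pool is any set $X\subset[-1,1]^m$ of records whose coordinates are multiples of $2^{-b}$. Binary medical codes have $b=0$. We write $\bar x=(1,x)$.

**Definition 2 (Black-Box Model).** A network has $L\ge0$ hidden layers of widths $k_1,\dots,k_L\ge2$, and $k_{L+1}=n$ outputs. Its weights $\theta=(W^1,\dots,W^{L+1})$ define
$$g^0=\bar x,\qquad u^\ell=W^\ell g^{\ell-1},\qquad g^\ell=(1,\tanh u^\ell),\qquad f_\theta=u^{L+1}.$$
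The predicted probabilities are the logistic function of the logits $f_\theta(x)$. The network is *admissible* if it has at most $p$ parameters and $\|\theta\|_2\le R$, where $R\ge1$. The institution knows $p$ and $R$, but neither the depth nor the widths. Sigmoid networks reduce to this form by a linear change of weights.

**Definition 3 (Smoothed Model).** An admissible network is *$\sigma$-smoothed*, for $0<\sigma\le1/2$, if its weights are an arbitrary unknown vector plus independent uniform noise in $[-\sigma,\sigma]$. The bound $R$ applies after the noise is added.

For a set $S$ of records, $\|f\|_S$ is the largest absolute value of a coordinate of $f(x)$ over $x\in S$.

### 3.2 The Distillation Framework

#### 3.2.1 Module I. Query Selection

Set
$$d=36p^2,\qquad \kappa=20d(10d^2+1),\qquad s=2p\kappa. \tag{1}$$
In each round, choose records whose vectors $\bar x$ form a basis of the span of the records not yet chosen. Stop when the last $s$ bases have the same span, or when the pool is exhausted. Upload the set $S$ of all chosen records.

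The spans are nested, so there are at most $s(m+1)$ rounds and
$$|S|\le s(m+1)^2=O(p^7m^2).$$
If $S\ne X$, let $V$ be the common span of the last $s$ bases. We call their union $T$ the *core*. Every unqueried record lies in $V$.

#### 3.2.2 Module II. Surrogate Fitting

The *size* of a network is the pair $(\nu,L)$, ordered lexicographically, where
$$\nu=k_1\dim V+\sum_{\ell=2}^{L+1}k_\ell(k_{\ell-1}+1).$$
Thus $\nu$ counts the parameters that matter on $V$. Convert the answers to logits. Among the admissible networks that reproduce them up to the rounding error, return one of least size. The black box itself qualifies, so the surrogate is no larger than the black box. If $S=X$, any fitting network will do.

## 4 THEORETICAL ANALYSIS

Two questions arise: (**Q1**) can a network match the black box on $S$ and still differ from it elsewhere in the pool, and (**Q2**) how precise must the answers be to rule this out?

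### 4.1 Stability Analysis

The main tool for **Q1** says that low-rank matrices weighted by different exponentials cannot nearly cancel everywhere, unless all of them are small at some common position.

**Lemma 1.** Let $d\ge1$, $N=10d^2+1$ and $M=20Nd+1$. Let $\tau_1,\dots,\tau_M\in[1/2,2]$ be at least $\Delta$ apart. Let $A_0,\dots,A_4$ be real $N\times M$ matrices of rank at most $d$ such that
$$\Big|\sum_{r=0}^4\tau_x^{\,ri}A_r(i,x)\Big|\le\eta\qquad\text{for all }i,x.$$
Then some position $(i,x)$ satisfies $\max_r|A_r(i,x)|\le2^{\mathrm{poly}(d)}\Delta^{-M}\eta$.

The bound is linear in $\eta$ and involves no condition number of the $A_r$. This is what keeps the precision polynomial in the depth.

**Theorem 1.** For $0<\delta\le1/2$ there is $\Lambda=2^{\mathrm{poly}(p,R,b,\log(1/\delta))}$ with the following property. Fix any pool, any architecture and any $\eta>0$. For all admissible $\theta$ outside a set of Lebesgue measure $\delta$, every admissible network $\theta'$ of no larger size satisfies
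$$\|f_{\theta'}-f_\theta\|_S\le\eta\quad\Longrightarrow\quad\|f_{\theta'}-f_\theta\|_X\le\Lambda\eta. \tag{2}$$
If moreover $S\neq X$ and $\eta\le1/\Lambda$, then any $\theta'$ satisfying the premise of (2) has the same architecture as $\theta$. Their weights agree to within $\Lambda\eta$, up to permutations and sign changes of hidden units, with $W^1$ restricted to $V$.

### 4.2 Precision Analysis

The next two theorems answer **Q2**.

**Theorem 2.** Let the black box be $\sigma$-smoothed and let $0<\epsilon<1$. Suppose that its probabilities are rounded to
$$\log_2(1/\epsilon)+\mathrm{poly}\big(p,R,b,\log(1/\sigma),\log(1/\delta)\big)$$
bits. On every pool, with probability at least $1-\delta$, the surrogate built from the $O(p^7m^2)$ queries of Module I satisfies all of the following, for every record and every output:

- its logit error is at most $\epsilon$;
- its KL divergence from the black box, in either direction, is at most $\epsilon^2/8$;
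- its hard prediction equals that of the black box.

**Theorem 3.** Let $X=\{0,1\}^m$ and $n=1$.

(a) Let $R\ge12m$ and $\sigma=1/(4m+4)$, and allow the server an error of $4\exp(-R/(3m))$ in each logit. Suppose an adaptive randomized algorithm attains logit error at most $1/2$ on $X$, with probability at least $1/2$, for every $\sigma$-smoothed network with two hidden units. Then its query budget is at least $2^{m-1}-1$.

(b) Without smoothing, determining the outputs of every network with $m+1$ hidden units takes $2^m$ queries in the worst case, even from exact answers.

**Discussion.** The experiments in [1] compare against an oracle, AID+, that may upload the entire dataset. By Theorem 2, a budget independent of the dataset recovers everything this oracle sees, to any accuracy. Any interpretable surrogate can then be fitted locally.

Selection is essential. If a code occurs in only one record, uniform sampling needs $\Omega(|X|)$ uploads to learn anything about its weight. The activation also matters. With ReLU units, the construction in Theorem 3(a) gives an exponential lower bound even for exact answers.

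## 5 CONCLUSION

A smoothed tanh or sigmoid network of unknown architecture can be copied on any dataset from polynomially many records and polynomially many bits of feedback. Efficient fitting, the optimal exponents and other smooth architectures remain open.

## 6 APPENDIX

### 6.1 Proof of Lemma 1

Let $a_x$ be the concatenation of the $x$-th columns of $A_0,\dots,A_4$. We may assume that every $a_x$ is nonzero. These vectors lie in the product $\mathcal V$ of the five column spaces, whose dimension is $c\le5d$.

**Interpolation.** The $\mathcal V$-valued polynomials of degree less than $M-4N$ form a space of dimension $c(M-4N)$. Requiring $P(\tau_x)\in\mathbb Ra_x$ for every $x$ imposes $M(c-1)$ linear conditions. Since $M>4Nc$, there is a nonzero solution. Write $P(\tau_x)=\lambda_xa_x$. The $\lambda_x$ are not all zero, so we may normalize $\max_x|\lambda_x|=1$.

Let $P_{r,i}$ be the coordinates of $P$, and put
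$$G_i(\tau)=\sum_r\tau^{ri}P_{r,i}(\tau).$$
This polynomial has degree less than $M$, and $|G_i(\tau_x)|\le\eta$ for all $x$. Define $\|\sum_j c_j\tau^j\|_\rho=\sum_j|c_j|\rho^j$. Lagrange interpolation gives
$$\|G_i\|_1\le M(3/\Delta)^M\eta. \tag{3}$$

**Dominant terms.** Choose $\rho\ge1$ so that, within each $P_{r,i}$, any two nonzero terms $|c_j|\rho^j$ differ by a factor of at least $3M$. Each pair of terms excludes an interval of values of $\log\rho$ of length at most $2\log(3M)$. We can therefore take $\log\rho\le5NM^2\log(3M)+1$.

Every nonzero $P_{r,i}$ now has a dominant term that carries at least $3/4$ of its norm. If polynomials $H_j$ have such dominant terms with distinct exponents, then
$$\Big\|\sum_jH_j\Big\|_\rho\ge\frac12\sum_j\|H_j\|_\rho. \tag{4}$$
In particular, they are linearly independent.

**Counting collisions.** For fixed $r$, the polynomials $P_{r,1},\dots,P_{r,N}$ span a space of dimension at most $d$. They thus have at most $d$ distinct dominant exponents. For $r\ne r'$ and dominant exponents $j,j'$, the equation $ri+j=r'i+j'$ determines $i$. Hence at most $10d^2$ rows have two summands of $G_i$ with the same dominant exponent.

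Take a row $i$ with no such collision. By (4),
$$\sum_r\|P_{r,i}\|_1\le2\|G_i\|_\rho\le2\rho^M\|G_i\|_1.$$
At a column with $|\lambda_x|=1$ we have $|A_r(i,x)|=|P_{r,i}(\tau_x)|\le2^M\|P_{r,i}\|_1$. Together with (3), this proves the lemma. ∎

### 6.2 Conventions for Theorem 1

From now on $\Lambda$ denotes a bound of the form $2^{\mathrm{poly}(p,R,b,\log(1/\delta))}$. It may increase between occurrences, but never depends on $\eta$, the weights or the pool. It is enlarged only a bounded number of times, apart from three inductions over layers. Each of those multiplies by one fixed $\Lambda$ per layer, and $\Lambda^{L+1}$ has the same form as $\Lambda$.

*For most $\theta$* means outside a set of measure $\delta$. Dividing $\delta$ by $2^{\mathrm{poly}(p,R)}$ preserves the form of $\Lambda$. We may therefore take union bounds over all subsets of $T$ and all architectures. We may also use Fubini's theorem to pass from lines, or from subsets of the coordinates, to the whole ball.

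Assume $S\ne X$, since otherwise Theorem 1 is trivial. Use orthonormal coordinates on $V$ and project the rows of $W^1$ onto $V$. We then have the following bounds.

- Distinct records are at least $2^{-b}$ apart.
- Each basis in the core has Gram determinant at least $2^{-2b\dim V}$, so its least singular value is at least $1/\Lambda$.
- We have $\dim V\ge2$. In every layer, including the input layer, the constant function $1$ equals $e_0\cdot g^\ell$ for a vector $e_0$ of norm at most $1$.
- We have $\|g^\ell\|_2\le\sqrt p$. So pre-activations are at most $R\sqrt p$ in absolute value, and $\tanh'\ge1/\Lambda$ at them.
- First and second derivatives with respect to the weights are at most $\Lambda$ on the ball of radius $R+1$.

We use one external result. A *Pfaffian chain* of degree $\alpha$ is a sequence of analytic functions on $\mathbb R^a$ in which every partial derivative of each member is a polynomial of degree at most $\alpha$ in the variables, that member and the earlier members.

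**Khovanskii's bound** ([13]; see [9, Section 3]). For a chain of length $l$, the common zero set of polynomials of degree at most $\beta$ in the variables and the chain has at most $2^{\mathrm{poly}(a,l,\alpha,\beta)}$ connected components.

The bound does not depend on the coefficients. Weak inequalities can be included by adding squared slack variables. The hidden activations on $T$, as functions of the weights, form a chain of length and degree $\mathrm{poly}(p)$.

### 6.3 Comparing Coefficients

We first show that a hidden unit behaves like an indeterminate at all but a few records.

**Lemma 2.** Let $Q\subset\mathbb R^T$ be a subspace of dimension at most $d$. Let $h_t(x)=\tanh(\beta_x+t\alpha_x)$, where $|\beta_x|\le R\sqrt p$, $|\alpha_x|\le\sqrt p$, and the $\alpha_x$ are $1/\Lambda$-separated. For most $t\in[-R,R]$, the following holds for all $q_0,\dots,q_4\in Q$ and all $\eta>0$. At most $\kappa$ records satisfy both
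$$\Big|\sum_rq_r(x)h_t(x)^r\Big|\le\eta\qquad\text{and}\qquad\max_r|q_r(x)|\ge\Lambda\eta.$$

**Proof.** By scaling, take $\eta=1$. Fix a set $C$ of $\kappa+1$ records and a threshold $H$. Call $t$ *bad* if some $q_0,\dots,q_4\in Q$ satisfy $|\sum_rq_rh_t^r|\le1$ and $\sum_rq_r^2\ge H^2$ throughout $C$. By Khovanskii's bound, the bad set is a union of at most $\Lambda$ intervals, whatever $H$ is.

Suppose that its measure exceeds $\delta$. Then it contains a progression $t_0+i\vartheta$, $i=1,\dots,N$, with $N=10d^2+1$ and $\vartheta=1/\Lambda$. Take $\vartheta$ small enough that $\tau_x=\exp(2\vartheta\alpha_x)$ lies in $[1/2,2]$. These numbers are $1/\Lambda$-separated.

Put $\zeta_x=\exp(2\beta_x+2t_0\alpha_x)\in[1/\Lambda,\Lambda]$. At the $i$-th point of the progression, $h_t(x)=(\zeta_x\tau_x^i-1)/(\zeta_x\tau_x^i+1)$. Let $q^{(i)}$ be the witness at that point. Clearing denominators gives
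$$\Big|\sum_r\tau_x^{\,ri}\,\zeta_x^r\,\tilde q^{(i)}_r(x)\Big|\le\Lambda.$$
Here $\tilde q^{(i)}$ is obtained from $q^{(i)}$ by a fixed invertible $5\times5$ matrix, because the polynomials $(Y-1)^r(Y+1)^{4-r}$ form a basis of the polynomials of degree at most $4$.

Each matrix $A_r(i,x)=\zeta_x^r\tilde q_r^{(i)}(x)$ has rank at most $d$. Lemma 1 gives a position with $\sum_rq_r^{(i)}(x)^2\le\Lambda$, where $\Lambda$ is independent of $H$. This is a contradiction once $H^2>\Lambda$. A union bound over $C$ finishes the proof. ∎

Now fix a coordinate $u$ of $u^{\ell+1}$, with $\ell\ge1$. Write $k=k_\ell$, $g=g^{\ell-1}$ and
$$u=a_0+\sum_{j=1}^ka_jh_j,\qquad h_j=\tanh(w_j\cdot g).$$
Let $\xi$ be a direction in the weights on which $u$ depends, and let $c_j$ be its component along $a_j$. Put $q_j=a_j\,\partial_\xi(w_j\cdot g)$. Then
$$\partial_\xi u=c_0+\sum_j\big(c_jh_j+(1-h_j^2)q_j\big).$$
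Let $z_j$ be this expression with the $j$-th summand removed, and put $y_j=z_j+q_j$. For each $j$,
$$\partial_\xi u=y_j+c_jh_j-q_jh_j^2. \tag{5}$$

Let $v$ be a unit vector, to be chosen as a function of the layers that compute $g$. For units $j$ and $j'$, let $Q_{j,j'}\subset\mathbb R^T$ be spanned by the coordinates of $\bar x$, the coordinates of $g$, and the functions
$$w_j\cdot\partial_\xi g,\qquad w_{j'}\cdot\partial_\xi g,\qquad v\cdot\partial_\xi g,\qquad z_j\qquad\text{for all }\xi.$$
This space has dimension at most $6p$, and it does not change when $w_j$ moves in the direction $v$. It contains $1$, $y_j$, $q_j$ and $q_{j'}$. For $i\ne j$ with $a_i\neq0$, it also contains $h_i$ and $h_i^2$. Let $Q^2_{j,j'}$ be the span of its pairwise products, which has dimension at most $d$.

**Lemma 3.** For most $\theta$, the following hold for every pre-activation $u$. Parts (b) and (d) concern $\ell\ge1$.

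(a) Every entry of $W^2,\dots,W^{L+1}$ has absolute value at least $1/\Lambda$.

(b) For all $j,j'$, the conclusion of Lemma 2 holds for the function $h_j$ and the space $Q_{j,j'}^2$.

(c) If $|\partial_\xi u|\le\eta$ outside at most $s/2$ records of $T$, then $\|\xi\|\le\Lambda\eta$, and hence $\|\partial_\xi u\|_T\le\Lambda\eta$.

(d) On $T$, the function $u$ is at distance at least $1/\Lambda$ from every linear function of $\bar x$.

**Proof.** Part (a) excludes only thin slabs.

For (b), consider two distinct records and one layer. Unless the first row of $W^\ell$ lies in a slab of width $1/\Lambda$, we have
$$\|g^\ell(x)-g^\ell(x')\|\ge\|g^{\ell-1}(x)-g^{\ell-1}(x')\|/\Lambda.$$
By induction, for most $\theta$ the representations of the records are $1/\Lambda$-separated in every layer. With positive probability, projection on a random direction preserves these distances up to a factor $\mathrm{poly}(p)$. Choose such a direction $v$ measurably. Then apply Lemma 2, with $\alpha_x=v\cdot g(x)$, on each line along which $w_j$ moves in the direction $v$.

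For (c), we prove the following by induction on $\ell$: if $|\partial_\xi u|\le\eta$ outside fewer than $s-\kappa(k_1+\dots+k_\ell)$ records, then $\|\xi\|\le\Lambda^{\ell+1}\eta$.

For $\ell=0$, one of the $s$ disjoint bases is untouched, which gives the claim. For $\ell\ge1$, apply (b) to (5) for each $j$. After discarding at most $\kappa k_\ell$ more records, every $c_j$ with $j\ge1$ and every $q_j$ is at most $\Lambda\eta$. Hence so is $c_0$. By (a), the same bound holds for $\partial_\xi(w_j\cdot g)$. Now apply the induction hypothesis to each $w_j\cdot g$. Since $\kappa(k_1+\dots+k_L)<s/2$, part (c) follows.

For (d), the difference between $u$ and a linear function has the form $q+a_1h_1$ with $q\in Q_{1,1}$. If it is at most $\eta$ on $T$, then (b) gives $|a_1|\le\Lambda\eta$. Part (a) then gives $\eta\ge1/\Lambda$. ∎

### 6.4 Nearby Outputs Have Nearby Tangent Spaces

Let $F(\theta)$ list the values of $u^{\ell+1}$ on $T$, as a function of the $\nu$ weights in $W^1,\dots,W^{\ell+1}$. Let $F'$ be a map of the same kind for another architecture, with the same output dimension and $\nu'\le\nu$ weights.

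**Lemma 4.** Fix $\eta\le1/\Lambda$. For most $\theta$, every $\theta'$ with $\|\theta'\|\le R$ and $\|F'(\theta')-F(\theta)\|_\infty\le\eta$ satisfies:

(a) $\nu'=\nu$, and the least singular value of $DF'(\theta')$ is at least $1/\Lambda$;

(b) $\|DF'(\theta')-DF(\theta)J\|\le\Lambda\eta$ for some matrix $J$ with $\|J\|\le\Lambda$.

**Proof.** Pad $F'$ with unused variables so that it has $\nu$ of them. By Lemma 3(c), the least singular value of $DF(\theta)$ is at least $1/\Lambda$. By the Cauchy–Binet formula, some set $I$ of $\nu$ output coordinates has $|\det DF_I(\theta)|\ge1/\Lambda$. By a union bound we may fix $I$ and consider only such $\theta$.

*Near-critical points.* For small $\gamma$, cover the ball by at most $(4R/\gamma)^\nu$ cubes of side $\gamma$. Suppose that a cube contains a point where $DF'_I$ has a singular value at most $\gamma$. By Taylor's theorem, the $\gamma^2$-neighborhood of its image under $F'_I$ lies in a box with one side $\Lambda\gamma^2$ and the other sides $\Lambda\gamma$. These boxes have total volume at most $\Lambda\gamma$.

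By Khovanskii's bound, each value of $F_I$ has at most $\Lambda$ regular preimages. By the area formula, the $\theta$ under consideration that map into these boxes have measure at most $\Lambda\gamma$. Choose $\gamma=\delta/\Lambda$ and discard them.

For the remaining $\theta$ and for $\eta\le\gamma^2/\Lambda$, every $\theta'$ as in the statement has least singular value of $DF'_I(\theta')$ greater than $\gamma$. This proves (a), since an unused variable would give a zero singular value. The quantitative inverse function theorem also gives a point $\theta''$ with
$$F'_I(\theta'')=F_I(\theta),\qquad\|\theta''-\theta'\|\le\Lambda\eta,\qquad\det DF'_I(\theta'')\ne0.$$

*Tangency.* The pairs $(\theta,\theta'')$ that satisfy the first and third conditions form a $\nu$-dimensional manifold $Z$, on which $\theta$ is a local coordinate. Let $E$ be a coordinate of $F(\theta)-F'(\theta'')$, viewed as a function on $Z$. At the pairs just constructed, $|E|\le\Lambda\eta$.

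Consider the map $Z\to\mathbb R^\nu$ that returns $\theta$ with its $i$-th coordinate replaced by $E$. Its Jacobian determinant is $\partial_iE$. Its regular preimages are isolated solutions of a Pfaffian system, so each value has at most $\Lambda$ of them. The area formula gives
$$\int_{Z\cap\{\|\theta\|\le R,\ |E|\le\Lambda\eta\}}|\partial_iE|\,d\theta\le\Lambda\eta.$$
Apply Markov's inequality and a union bound over $i$ and $E$. For most $\theta$, all the constructed pairs then satisfy
$$\big\|DF(\theta)-DF'(\theta'')\,DF'_I(\theta'')^{-1}DF_I(\theta)\big\|\le\Lambda\eta.$$
Multiply on the right by $J=DF_I(\theta)^{-1}DF'_I(\theta'')$, which has norm at most $\Lambda$. Replacing $DF'(\theta'')$ by $DF'(\theta')$ costs at most $\Lambda\eta$. This proves (b). ∎

### 6.5 Removing One Layer

**Lemma 5.** In the setting of Lemma 4, suppose that both networks have a hidden layer. Then their last hidden layers have the same width. After a permutation and sign changes, their pre-activations differ by at most $\Lambda\eta$ on $T$.

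**Proof.** Write $\approx$ for equality up to $\Lambda\eta$, and use primes for the network $\theta'$. For an output coordinate $u$ of $F$, call a function *$u$-tangent* if it is $\approx\partial_\xi u$ on $T$ for some $\|\xi\|\le\Lambda$. By Lemma 3(c), a tangent function that is $\approx0$ outside $s/2$ records is $\approx0$ on all of $T$. Note that $k\kappa\le s/2$.

Call a family of functions *independent* if its matrix of values on $T$ has least singular value at least $1/\Lambda$. Apply Lemma 4(a) to directions in the last two weight matrices. It shows that:

(N1) the functions $1,h'_1,\dots,h'_{k'}$ are independent;

(N2) each unit $i$ has an outgoing weight of absolute value at least $1/\Lambda$, and the coordinates of $(1-h_i'^2)g'$ are independent.

By Lemma 4(b), $h'_i$ is $u$-tangent for every output $u$. If the weight from $i$ to that output has absolute value at least $1/\Lambda$, then $(1-h_i'^2)(\omega\cdot g')$ is also $u$-tangent for every $\|\omega\|\le1$. Taking $\omega=e_0$ shows that $h_i'^2$ is $u$-tangent.

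**Step 1: matching units up to affine maps.** Fix $i$ and such an output $u$. Let $\xi$ represent $h_i'$ and let $\hat\xi$ represent $h_i'^2$. By (5), for every $j$,
$$(y_j+c_jh_j-q_jh_j^2)^2-(\hat y_j+\hat c_jh_j-\hat q_jh_j^2)\approx0.$$
Compare the coefficients of $h_j^4$, $h_j^3$ and $h_j$ using Lemma 3(b). Outside $k\kappa$ records in total, we get for all $j$
$$q_j^2\approx0,\qquad c_jq_j\approx0,\qquad2c_jy_j\approx\hat c_j. \tag{6}$$

Some $j\ge1$ has $|c_j|\ge1/\Lambda$. Indeed, suppose that all $|c_j|\le\gamma$, where $\gamma^2\ge\Lambda\eta$. By (6), $|\partial_\xi u-c_0|\le2k\gamma$ outside $k\kappa$ records. Lemma 3(c) then puts $h'_i$ within $\Lambda\gamma$ of a constant on $T$. For a suitable $\gamma=1/\Lambda$, this contradicts (N1).

For this $j=j(i)$, (6) gives $q_j\approx0$ and shows that $y_j$ is $\approx$ a constant. Extending to all of $T$, we obtain
$$h'_i\approx\mu_i+\lambda_ih_{j(i)},\qquad1/\Lambda\le|\lambda_i|\le\Lambda,\quad|\mu_i|\le\Lambda. \tag{7}$$
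By (N1), the map $i\mapsto j(i)$ is injective.

Now let $u$ be the first output. Substitute (7) into $u'\approx u$. The functions $1,h_1,\dots,h_k$ are independent by Lemma 3(c). Hence $a_{j(i)}\approx\lambda_ia'_i$, and $a_j\approx0$ for every unmatched $j$. By Lemma 3(a), every $j$ is matched and every $|a'_i|\ge1/\Lambda$. So $k'=k$, and we relabel the units so that $j(i)=i$.

**Step 2: the affine maps are signs.** Put $P_i=1-(\mu_i+\lambda_ih_i)^2$. Then $P_i\approx1-h_i'^2\ge1/\Lambda$. Fix a unit $j$ and choose another unit $i$. Write
$$P_j=\pi_0+\pi_1h_j+\pi_2h_j^2,\qquad(\pi_0,\pi_1,\pi_2)=(1-\mu_j^2,\,-2\mu_j\lambda_j,\,-\lambda_j^2).$$
Take a unit vector $\omega\perp e_0$ and put $\chi=\omega\cdot g'$. Both $P_j\chi$ and $P_i\chi$ are $u$-tangent, say with directions $\xi$ and $\tilde\xi$. Therefore
$$P_i\,(y_j+c_jh_j-q_jh_j^2)-P_j\,(\tilde y_j+\tilde c_jh_j-\tilde q_jh_j^2)\approx0.$$
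This is a polynomial in $h_j$ with coefficients in $Q_{j,j}^2$, so we may compare coefficients outside $\kappa$ records.

Since $|\pi_2|\ge1/\Lambda$, the coefficients of $h_j^4$ and $h_j^3$ give $\tilde q_j\approx0$ and $\tilde c_j\approx0$. Hence $\tilde y_j\approx P_i\chi$. After division by $P_i$, the other three coefficients give
$$y_j\approx\pi_0\chi,\qquad c_j\approx\pi_1\chi,\qquad q_j\approx-\pi_2\chi. \tag{8}$$

In particular, $\pi_2\,\partial_\xi u+P_jq_j\approx0$ on the same records. For each $l\ne j$ we have $P_jq_j\in Q_{l,j}^2$. Comparing coefficients in $h_l$ therefore gives $c_l\approx0$ and $q_l\approx0$, at the cost of $\kappa$ more records. Thus $y_j-q_j=z_j\approx c_0$. Outside $k\kappa$ records, (8) now yields
$$\pi_1\chi\approx c_j,\qquad(\pi_0+\pi_2)\chi\approx c_0.$$

Multiply both relations by $P_j$. They become relations between $u$-tangent functions, so they extend to all of $T$. By (N2) and $\omega\perp e_0$, we get $\pi_1\approx0$ and $\pi_0+\pi_2\approx0$. That is, $\mu_j\lambda_j\approx0$ and $\mu_j^2+\lambda_j^2\approx1$.

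Hence $\mu_j\approx0$ and $\lambda_j\approx\pm1$, so $h'_j\approx\pm h_j$ on $T$. Since $\tanh'\ge1/\Lambda$ on the relevant range, the same holds for the pre-activations. ∎

### 6.6 Proof of Theorem 1

Logits are bounded by $R\sqrt p$, so (2) is trivial for $\eta>1/\Lambda$ after enlarging $\Lambda$. Assume that $\eta$ is smaller.

Let $\Lambda_0$ be a bound that serves in Lemmas 4 and 5. Apply these lemmas to all pairs of truncated architectures, at each of the tolerances $\eta,\Lambda_0\eta,\dots,\Lambda_0^L\eta$. This is legitimate because $\Lambda_0$ does not depend on the tolerance.

Let $\theta'$ be no larger than $\theta$, with $\|f_{\theta'}-f_\theta\|_T\le\eta$. Lemma 4(a) gives $\nu'=\nu$, and hence $L'\le L$.

Apply Lemma 5 repeatedly, starting from the outputs. Each permutation and sign change is absorbed into the next weight matrix of $\theta'$, which preserves its norm and its function. Each step removes weight matrices of the same shape from the two networks, so their parameter counts remain equal.

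After $L'$ steps, the remaining part of $\theta'$ is linear in $\bar x$. Lemma 3(d) then forces $L=L'$. The architectures therefore agree, and all pre-activations agree on $T$ to within $\Lambda_0^L\eta$.

It follows that $(W'^{\ell}-W^\ell)g^{\ell-1}$ is at most $\Lambda\eta$ on $T$ for every $\ell$. Lemma 3(c), applied to each row, gives $\|W'^\ell-W^\ell\|\le\Lambda\eta$. Every unqueried record lies in $V$, and its logits are $\Lambda$-Lipschitz in these weights. This proves (2). ∎

### 6.7 Proof of Theorem 2

The density of $\theta$ is at most $(2\sigma)^{-p}$. Apply Theorem 1 with exceptional measure $(2\sigma)^p\delta/2$.

Since logits are bounded by $R\sqrt p$, rounding the probabilities to $B$ bits changes them by at most $\eta=2^{-B+O(R\sqrt p)}$. The surrogate is within $2\eta$ of the black box on $S$, and hence within $2\Lambda\eta$ on $X$. Choose $B$ so that
$$2\Lambda\eta\le\epsilon_0:=\min\{\epsilon,\ \sigma\delta/(2n|X|)\}.$$
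Since $|X|\le2^{m(b+2)}$, this $B$ has the stated form.

The KL divergence between two Bernoulli distributions is a Bregman divergence of $\log(1+\exp z)$ in their logits. The second derivative of this function is at most $1/4$, which gives the bound $\epsilon^2/8$.

Each logit contains an independently perturbed output bias, so it lies in $[-\epsilon_0,\epsilon_0]$ with probability at most $\epsilon_0/\sigma$. By a union bound, no logit does so, except with probability $\delta/2$. In that case all hard predictions agree. ∎

### 6.8 Proof of Theorem 3

Let $\mathrm{dist}(x,z)$ be the Hamming distance. For fixed $z$, it is an affine function of $x\in\{0,1\}^m$.

(a) Put $\lambda=R/(6m)\ge2$ and draw $z$ uniformly from $X$. Before smoothing, give the first hidden unit the pre-activation $\lambda(1-2\,\mathrm{dist}(x,z))$ and output weight $1$. Set all other weights to zero. After smoothing, the norm of the weights is at most $4\lambda m+2\le R$, and this pre-activation has moved by at most $1/4$.

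The logit is greater than $1/2$ at $z$ and less than $-1/2$ elsewhere. A successful algorithm therefore identifies $z$.

For $x\ne z$, the server answers as if the first unit had the value $-1$. Its error is at most $\frac94\exp(\frac12-2\lambda)\le4\exp(-R/(3m))$. These answers do not depend on $z$. An algorithm with budget $K$ thus identifies $z$ with probability at most $(K+1)/2^m$.

(b) The matrix with entries $1/(1+\exp(2i+2j))$, for $0\le i,j\le m$, is a column scaling of a Cauchy matrix and is invertible. So the indicator of any $z\in X$ is an affine combination of the $m+1$ units $\tanh(\mathrm{dist}(x,z)+j)$. An algorithm that receives only zeros cannot distinguish the zero network from the indicator of an unqueried record. ∎
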